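# The Price of Conditional Service Levels in the Feature-based Newsvendor under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal calibration gives a misspecified demand model the correct service level on average. Managers usually want the correct level on every segment of the market, which cannot be guaranteed for all segments without ruining the decisions. We determine what such guarantees cost. For an arbitrary family of segments and an arbitrary tolerance, we characterize the smallest newsvendor regret that a distribution-free calibration must add to the model. Up to logarithmic factors, it is a Legendre-type transform of the local entropy of the convex hull of the family, and one linear program attains it for every family. For axis-parallel boxes in dimension $d\ge2$, we remove the logarithmic gap: with $n$ calibration points, tolerance $\varepsilon\le n^{-1/2-\gamma}$ costs regret of exact order $\min\{1,(\log n)^{2d-1}/(n\varepsilon)^2\}$. All boxes can therefore be calibrated simultaneously, at vanishing cost, with nearly the $1/n$ accuracy of the marginal guarantee.

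## 1. Introduction

A newsvendor who observes features before ordering should stock a conditional quantile of demand. In practice, this quantile comes from a fitted model that is too high in some contexts and too low in others. A bike-sharing system may meet its service target over the year and still run out on warm weekday mornings.

Cao (2024) proposes to repair such a model by conformal calibration. The repaired order has the correct overall service level up to $1/(n+1)$, whatever the model. For guarantees within a context, Cao pools nearby observations and assumes that a gap function limits how quickly the model's bias varies. That function is rarely known. Without an assumption of this kind, a nontrivial guarantee at every context is impossible (Vovk 2012, Lei and Wasserman 2014).

A natural compromise is to require the correct service level on each member of a family of segments, such as all ranges of hour, temperature and humidity. Two questions follow. First, how much regret does this requirement force? Second, which calibration method incurs the least?

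We answer both questions for every family, up to logarithmic factors. The requirement turns out to be a balancing problem. Even under the ideal order, the number of stockouts in a segment fluctuates by about $\sqrt n$. A method that is more accurate must offset these fluctuations in all segments at once, and its regret is the cost of doing so.

### 1.1. Our Contributions

(I) *A characterization for every family.* Theorem 3 bounds the optimal regret from above and below by one geometric quantity. It requires no finite dimension, VC property or smoothness in the features. The lower bound applies to all calibration methods, conformal or not.

(II) *One nearly optimal method.* Whatever tolerance and added regret any method guarantees, Algorithm 1 guarantees the same up to logarithmic factors and an additive $1/n$ term. For every VC class, it reaches a tolerance polynomially smaller than $n^{-1/2}$ at vanishing cost.

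(III) *Exact rates for boxes.* Theorem 4 gives the trade-off up to constants. The cost vanishes exactly when the tolerance is of larger order than $(\log n)^{d-1/2}/n$. For any vanishing tolerance in this range, calibration also drives the regret of every base model to zero.

## 2. Literature Review

*Data-driven Newsvendor.* Levi et al. (2007) give distribution-free guarantees without features, and Ban and Rudin (2019) incorporate features. Besbes et al. (2023) compute the worst-case regret of weighted pooling when nearby contexts have similar demand. We adopt the train-then-calibrate framework and margin condition of Cao (2024), but we do not restrict how the bias varies.

*Conformal Prediction.* Barber et al. (2021) study coverage over VC classes, with error terms of order $n^{-1/2}$ up to logarithms. Gibbs et al. (2025) obtain exact coverage over finite-dimensional classes; see also Bairaktari et al. (2025). For infinite-dimensional classes, Gibbs et al. express the coverage error through a regularizer. Algorithm 1 is their randomized dual construction with a particular regularizer, and Theorem 1 follows their argument. Our contribution is to determine the regret of this construction and to prove that no method does substantially better.

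Localized methods have guarantees under smoothness assumptions (Conrad et al. 2026). Coverage conditional on the calibration sample is limited to the rate $n^{-1/2}$ (Areces et al. 2024, Duchi 2025). Like Cao and Gibbs et al., we average over that sample.

*Entropy and Discrepancy.* Local entropy and Fano's inequality are classical minimax tools (Yang and Barron 1999). Our lower bounds are related in spirit to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

For boxes, we adapt the Metropolis thinning of Smirnov and Vershynin (2026), with a Gaussian stationary law as in Liu et al. (2022). We treat one coordinate as time, following Nikolov (2017). The new step is to use the size of the demand residual as the acceptance variable. The matching lower bound uses a small ball inequality of the kind proved by Talagrand (1994) for $d=2$ and by Bilyk et al. (2026) for all $d$.

## 3. Model

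### 3.1. Problem Setup

Fix the critical ratio $\alpha\in(0,1)$. Let $n\ge2$ and $N=n+1$. The pairs $(X_i,Y_i)\in\mathcal X\times[0,1]$, $i\le N$, are i.i.d. from $P$. The first $n$ form the calibration sample, and $X_N$ is the new context. Throughout, the conditional distribution function $F(\cdot\mid x)$ is continuous, with $\alpha$-quantile $q^*(x)$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

The training phase supplies an arbitrary model $q_0:\mathcal X\to[0,1]$, which we treat as fixed. A *calibration method* maps $q_0$, the calibration sample and independent randomness to a policy $\hat q:\mathcal X\to[0,1]$. With $\rho(u)=\max\{\alpha u,(\alpha-1)u\}$, its regret is
$$
\operatorname{Reg}_P=\mathbb E\big[\rho(Y_N-\hat q(X_N))-\rho(Y_N-q^*(X_N))\big].
$$

Let $\mathcal G$ be a family of measurable functions $G:\mathcal X\to[-1,1]$. Indicators represent segments, and other functions represent covariate shifts. For measurability, we assume that each member is a pointwise limit of a sequence from a fixed countable subfamily.

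**Definition 1 (Validity).** A method is *$\varepsilon$-valid* if, for every $P$, $q_0$ and $G\in\mathcal G$,
$$
\big|\mathbb E\big[G(X_N)\big(\mathbf 1\{Y_N\le\hat q(X_N)\}-\alpha\big)\big]\big|\le\varepsilon .
$$

On a segment of probability $p$, the service level is then within $\varepsilon/p$ of $\alpha$. Validity alone is easy: order $1$ with probability $\alpha$ and $0$ otherwise. The difficulty is to keep the regret small. We evaluate regret under the linear case of Cao's margin condition.

**Assumption 1 (Margin Condition).** For fixed constants $0<c_2\le 1/2$ and $c_1\ge3/2$,
$$
c_2|y-q^*(x)|\le|F(y\mid x)-\alpha|\le c_1|y-q^*(x)|\qquad\text{for all }x\in\mathcal X,\ y\in[0,1].
$$

Let $\mathcal P$ be the set of such distributions. It places no restriction on the context distribution $P_X$ or on the smoothness of $q^*$. On $\mathcal P$, the regret of $q_0$ is of order $\|q^*-q_0\|_{P_X}^2$. Fix any constant $A\ge16c_1^3/c_2^2$.

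**Definition 2 (Price of Validity).** A method has *price at most $R$* if
$$
\operatorname{Reg}_P\le A\|q^*-q_0\|_{P_X}^2+R\qquad\text{for all }q_0\text{ and all }P\in\mathcal P .
$$
We denote by $\Pi_n(\varepsilon)$ the infimum of such $R$ over all $\varepsilon$-valid methods.

Thus the price is the regret that calibration adds beyond a constant multiple of the model's own. Below, $c$ and $C$ denote positive constants that depend only on $\alpha,c_1,c_2,A$, and on $d,\gamma,D$ where these appear.

### 3.2. Preliminary: Variation and Local Entropy

For $g$ in the linear span of $\mathcal G$, define
$$
V(g)=\inf\Big\{\sum_j|a_j|:\ g=\sum_j a_jG_j,\ G_j\in\mathcal G\Big\}.
$$
Let $\mathcal E(t)$ be the logarithm of the largest number of functions in $\{g:\|g\|_\mu\le1,\ V(g)\le t\}$ with pairwise $L^2(\mu)$ distances above $1/2$. The maximum is also taken over all empirical measures $\mu$ of $N$ contexts. A volume comparison gives $\mathcal E(t)\le N\log5$. Our complexity measure is
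$$
\Phi_n(\varepsilon)=\sup_{t\ge0}\Big\{\frac{\mathcal E(t)}N-\varepsilon^2t^2\Big\}.\tag{1}
$$

## 4. Contextual Quantile Prediction with Balanced Calibration

### 4.1. Algorithm

We give each observation a weight $\eta_i\in[\alpha-1,\alpha]$. The value $\alpha$ marks a stockout, and $\alpha-1$ marks met demand. The balanced weights form the set
$$
\mathcal K=\Big\{\eta\in[\alpha-1,\alpha]^N:\ \Big|\sum_{i=1}^N\eta_iG(X_i)\Big|\le N\varepsilon\ \text{ for all }G\in\mathcal G\Big\},
$$
which is compact and convex and contains $0$.

**Algorithm 1 (Balanced Calibration).**

1. Compute the scores $s_i=Y_i-q_0(X_i)$ for $i\le n$. For a trial demand $y$, set $s_N=y-q_0(X_N)$.
2. Let $\eta(y)$ maximize $\sum_i\eta_is_i$ over $\mathcal K$, breaking ties by least Euclidean norm.
3. Draw $U$ uniformly from $[\alpha-1,\alpha]$.
4. Order $\hat q(X_N)=\sup\{y\in[0,1]:\eta_N(y)<U\}$, where $\sup\emptyset=0$.

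The function $\eta_N(y)$ is nondecreasing, so bisection finds the order. For boxes in $\mathbb R^d$, the linear program has $O(N^{2d})$ distinct constraints. With $\mathcal G=\{1\}$ and $\varepsilon=0$, the algorithm is a randomized version of Cao's global calibration.

### 4.2. Statistical Guarantees

**Theorem 1 (Validity).** *Algorithm 1 is $\varepsilon$-valid.*

To bound the regret, let $e_i=Y_i-q^*(X_i)$, and let $\eta_i^*=\alpha-\mathbf 1\{e_i\le0\}$ be the weights of the ideal order. Define the *balancing cost*
$$
Q=\min_{\eta\in\mathcal K}\ \frac1N\sum_{i=1}^N|e_i|\,|\eta_i-\eta_i^*|\ \in[0,1].
$$

**Theorem 2 (Regret under Misspecification).** *For every $q_0$ and $P\in\mathcal P$, Algorithm 1 satisfies*
$$
\operatorname{Reg}_P\le\frac{c_1^2}{c_2^2}\Big[\inf_{g\in\operatorname{span}\mathcal G}\big\{16c_1\|q^*-q_0-g\|_{P_X}^2+4\varepsilon V(g)\big\}+3\,\mathbb EQ\Big].
$$

Taking $g=0$ shows that the price is at most $C\sup_{P\in\mathcal P}\mathbb EQ$. Other choices of $g$ show that the algorithm removes any bias that a moderate combination of segments can express.

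## 5. Validity vs. Regret

### 5.1. Arbitrary Families

Our main result identifies the price of validity.

**Theorem 3 (Price of Validity).** *There is a constant $C$, independent of $\mathcal G$, such that for every family $\mathcal G$, every $n\ge2$ and every $\varepsilon>0$,*
$$
\frac{\Phi_n\big(C\varepsilon\sqrt{\log n}\big)}{C\log n}-\frac1n\ \le\ \Pi_n(\varepsilon)\ \le\ C\,\Phi_n\Big(\frac{\varepsilon}{C\log n}\Big)\log n+\frac Cn .
$$
*Algorithm 1 attains the upper bound. In particular, if any $\varepsilon$-valid method has price at most $R$, then Algorithm 1 with tolerance $C^2\varepsilon(\log n)^{3/2}$ has price $O\big((R+1/n)\log^2n\big)$.*

For the lower bound, we observe that a valid method must react, on average, to every bias that the segments can detect. A method with small regret reacts with little noise, so a few independent runs reveal which bias is present. Information theory limits the number of biases that can be distinguished in this way.

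**Example 1 (The Two Extremes).** If $\mathcal G$ spans a space of dimension $k$, then $\Phi_n\le k\log5/N$ at every tolerance. If $\mathcal G$ contains all finite unions of intervals, then $\mathcal E(2)\ge cN$, and $\Phi_n$ is bounded away from zero at small tolerances. These cases correspond to the known possibility and impossibility results.

**Example 2 (Polynomial Entropy).** Suppose $\mathcal E(t)\asymp\min\{t^p,N\}$ for $t\ge1$. If $p<2$ and $\varepsilon\sqrt n$ is small, then
$$
\Phi_n(\varepsilon)\asymp\min\big\{1,\ n^{-1}(n\varepsilon^2)^{-p/(2-p)}\big\}.
$$
If $p>2$, there is no gradual trade-off: $\Phi_n$ falls from order one to zero as $\varepsilon$ crosses the scale $n^{-1/p}$.

For VC classes, the upper bound holds without logarithms.

**Proposition 1.** *If $\mathcal G$ is a class of sets with VC dimension $D\ge1$, then Algorithm 1 has price at most $Cn^{-1}\big(1+(n\varepsilon^2)^{-D}\big)$.*

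Hence every VC class admits any tolerance $\varepsilon\gg n^{-1/2-1/(2D)}$ at vanishing price. This includes the family of all Euclidean pooling balls.

### 5.2. Rectangular Segments

Business rules and tree-based models describe segments by ranges of individual features. For these segments, we obtain the exact order of the price.

**Theorem 4 (Boxes).** *Let $\mathcal G$ consist of all axis-parallel boxes in $\mathcal X=\mathbb R^d$, $d\ge2$, and fix $\gamma\in(0,1/2)$. For all sufficiently large $n$ and all $0<\varepsilon\le n^{-1/2-\gamma}$,*
$$
c\min\Big\{1,\frac{(\log n)^{2d-1}}{(n\varepsilon)^2}\Big\}\le\Pi_n(\varepsilon)\le C\min\Big\{1,\frac{(\log n)^{2d-1}}{(n\varepsilon)^2}\Big\}.
$$
*Algorithm 1 attains the upper bound. Moreover, for every $\varepsilon>0$ and $P\in\mathcal P$,*
$$
\mathbb EQ\le\frac{C(\log n)^{2d-1}}{(n\varepsilon)^2}+\frac1n.\tag{2}
$$

The dimension affects only the constants and the power of the logarithm. Cao (2024) also asks whether calibration can close the performance gap between base models. Box indicators span a dense subspace of $L^2(P_X)$, so Theorem 2 and (2) give an asymptotic answer.

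**Corollary 1.** *Run Algorithm 1 on boxes, with $\varepsilon_n\to0$ and $n\varepsilon_n/(\log n)^{d-1/2}\to\infty$. It is $\varepsilon_n$-valid at every sample size, and its regret tends to zero for every $q_0$ and every $P\in\mathcal P$.*

## 6. Concluding Remarks

The price of a conditional service-level guarantee is set by the convex hull of the segments, and one linear program nearly attains it for every family. For boxes, tolerance close to $1/n$ is affordable in every fixed dimension.

Two questions remain. First, we do not know which logarithmic factors in Theorem 3 are necessary. Second, our lower bounds require small regret whenever the base model is nearly correct. A method that only needs to perform well when the model is exactly correct may pay less.

## References

Areces F, Cheng C, Duchi J, Kuditipudi R (2024) Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.

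Bairaktari K, Wu J, Wu ZS (2025) Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. arXiv:2502.17264.

Ban GY, Rudin C (2019) The big data newsvendor. *Oper. Res.* 67.

Barber RF, Candès EJ, Ramdas A, Tibshirani RJ (2021) The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.

Besbes O, Ma W, Mouchtaki O (2023) From contextual data to newsvendor decisions. arXiv:2302.08424.

Bilyk D, Neumayer S, Ullrich T (2026) The small ball problem for the Brownian sheet: Sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

Cao J (2024) A conformal approach to feature-based newsvendor under model misspecification. arXiv:2412.13159.

Conrad A, Isaev R, Belomestny D, Moulines E, Samsonov S (2026) Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

Derumigny A, Schmidt-Hieber J (2023) On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

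Duchi JC (2025) A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Dunker T, Kühn T, Lifshits M, Linde W (1999) Metric entropy of integration operators and small ball probabilities for the Brownian sheet. *J. Approx. Theory* 101.

Gibbs I, Cherian JJ, Candès EJ (2025) Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

Lei J, Wasserman L (2014) Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.

Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32.

Liu YP, Sah A, Sawhney M (2022) A Gaussian fixed point random walk. *ITCS*.

Nikolov A (2017) Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63.

Smirnov G, Vershynin R (2026) Discrepancy and Fisher information. arXiv:2605.13107.

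Talagrand M (1994) The small ball problem for the Brownian sheet. *Ann. Probab.* 22.

Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes*. Springer.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

Vovk V (2012) Conditional validity of inductive conformal predictors. *ACML*.

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## Appendix A. Proofs for Section 4

**Proof of Theorem 1.** The set $\mathcal K$ does not depend on $y$. Adding the optimality inequalities at $y$ and $y'$ gives $(\eta_N(y')-\eta_N(y))(y'-y)\ge0$, so $\eta_N(\cdot)$ is nondecreasing. Write $\eta=\eta(Y_N)$. Then
$$
\{Y_N<\hat q(X_N)\}\subseteq\{\eta_N<U\}\subseteq\{Y_N\le\hat q(X_N)\}.
$$
The outer events agree almost surely because $F(\cdot\mid x)$ is continuous. Let $\mathcal D$ denote all $N$ pairs. It follows that
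$$
\mathbb P(Y_N\le\hat q(X_N)\mid\mathcal D)=\alpha-\eta_N.\tag{3}
$$
The least-norm maximizer is unique, so permuting the pairs permutes $\eta$. By exchangeability,
$$
|\mathbb E\,G(X_N)\eta_N|=\frac1N\Big|\mathbb E\sum_iG(X_i)\eta_i\Big|\le\varepsilon.\qquad\square
$$

**Proof of Theorem 2.** For $\eta'\in\mathcal K$, put
$$
Q(\eta')=\frac1N\sum_i|e_i||\eta'_i-\eta^*_i|=\frac1N\sum_i e_i(\eta_i^*-\eta_i').
$$

*Step 1: From regret to weights.* Let $\delta=|\hat q(X_N)-q^*(X_N)|$. By Assumption 1,
$$
\operatorname{Reg}_P=\mathbb E\int_{q^*(X_N)}^{\hat q(X_N)}(F(y\mid X_N)-\alpha)\,dy\le \frac{c_1}2\mathbb E\delta^2.
$$
Let $E$ be the event that exactly one of $\hat q(X_N)$ and $q^*(X_N)$ covers $Y_N$. By (3), $\mathbb P(E\mid\mathcal D)=|\eta_N-\eta^*_N|$. Exchangeability then gives $\mathbb E[|e_N|\mathbf 1_E]=\mathbb EQ(\eta)$.

Given $X_N$ and $\hat q(X_N)$, the variable $F(Y_N\mid X_N)$ is uniform. The event $E$ corresponds to an interval of its values with endpoint $\alpha$ and length at least $c_2\delta$. Since $|e_N|\ge|F(Y_N\mid X_N)-\alpha|/c_1$, we get $\mathbb E[|e_N|\mathbf 1_E]\ge c_2^2\mathbb E\delta^2/(2c_1)$. Hence
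$$
\operatorname{Reg}_P\le(c_1/c_2)^2\,\mathbb EQ(\eta).
$$

*Step 2: Comparison with the cheapest weights.* Let $\eta'$ attain $Q$, and write $q^*-q_0=g+r$. Then $s_i=e_i+g(X_i)+r_i$, where $r_i=r(X_i)$. The optimality of $\eta$ and the constraints in $\mathcal K$ give
$$
Q(\eta)\le Q+2\varepsilon V(g)+\frac1N\sum_i|\eta_i-\eta_i'||r_i|.
$$
For both $\theta=\eta$ and $\theta=\eta'$,
$$
|\theta_i-\eta_i^*||r_i|\le\tfrac12|\theta_i-\eta_i^*||e_i|+|r_i|\mathbf 1\{|e_i|\le2|r_i|\}.
$$
The last term has expectation at most $4c_1\|r\|_{P_X}^2$. The triangle inequality and rearrangement yield
$$
\mathbb EQ(\eta)\le3\mathbb EQ+4\varepsilon V(g)+16c_1\|r\|^2_{P_X}.\qquad\square
$$

## Appendix B. Upper Bounds for General Families

**Proof of the upper bound in Theorem 3.** Condition on the contexts, and let $\mu$ be their empirical measure. Put $\varepsilon_0=\varepsilon/(C_*\log n)$ and $\Phi=\Phi_n(\varepsilon_0)$, where $C_*$ is a large constant. By Theorem 2, it suffices to prove $\mathbb EQ\le C(\Phi\log N+1/N)$.

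*Step 1: Duality.* We have $\rho(u)=\max_{\eta\in[\alpha-1,\alpha]}\eta u$. Also, $\sup_g\{\sum_i\eta_ig(X_i)-N\varepsilon V(g)\}$ equals zero if $\eta$ satisfies the balance constraints and is infinite otherwise. The minimax theorem on the compact cube therefore gives
$$
Q=\sup_{g\in\operatorname{span}\mathcal G}S(g),\qquad S(g)=\frac1N\sum_i\varphi_i(g(X_i))-\varepsilon V(g),
$$
where $\varphi_i(t)=\rho(e_i)-\rho(e_i-t)=\int_0^t(\alpha-\mathbf 1\{e_i\le u\})\,du$.

*Step 2: Localization.* Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Assumption 1 implies $\mathbb E\varphi_i(t)\le-c_3H(t)$, where $c_3=\min\{c_2,\alpha,1-\alpha\}/2$. Hence $S\le\Xi-\Gamma$, where
$$
\Xi(g)=\frac1N\sum_i(\varphi_i-\mathbb E\varphi_i)(g(X_i)),\qquad\Gamma(g)=c_3\int H(g)\,d\mu+\varepsilon V(g).
$$
For $a\in[1/N,1]$, let $T_a=\{\Gamma\le a\}$. Suppose $\sup_{T_a}\Xi<a$. Then $S<a$ on $T_a$ and $S<0$ on $\{\Gamma=a\}$. Since $S$ is concave and $S(0)=0$, also $S<0$ outside $T_a$. Thus
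$$
\mathbb P(Q>a)\le\mathbb P\Big(\sup_{T_a}\Xi\ge a\Big).\tag{4}
$$

*Step 3: Covering.* Every $g\in T_a$ satisfies $V(g)\le v:=a/\varepsilon$ and $\|g\|_\mu\le CN$. By the definition of $\mathcal E$, the part of $T_a$ within distance $u$ of one of its points is covered by $\exp\mathcal E(2v/u)$ balls of radius $u/2$ centered in $T_a$. By (1), $\mathcal E(t)\le N(\Phi+\varepsilon_0^2t^2)$. Halving the radius repeatedly gives
$$
\log\operatorname{Cov}(T_a,u)\le CN\big(\Phi\log N+\varepsilon_0^2v^2/u^2\big),\qquad u\ge1/(2N),\tag{5}
$$
where $\operatorname{Cov}$ denotes the covering number in $L^2(\mu)$.

*Step 4: Chaining.* Since $|e_i|\le1$, the value $\Xi(g)$ depends only on the truncation $\bar g$ of $g$ to $[-1,1]$. Truncation does not increase distances, and $\|\bar g\|_\mu\le\sqrt{a/c_3}$ on $T_a$. By Hoeffding's inequality, $\Xi$ has sub-Gaussian increments in the metric $\|\bar g-\bar g'\|_\mu/\sqrt N$. Also, $|\Xi(g)-\Xi(g')|\le\|\bar g-\bar g'\|_\mu$ always holds.

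Apply Dudley's tail bound (Vershynin 2018, Theorem 8.1.6) to a $1/N$-net containing zero. With probability at least $1-2e^{-z^2}$,
$$
\sup_{T_a}\Xi\le\frac1N+\frac C{\sqrt N}\Big(\int_0^{C\sqrt a}\sqrt{\log\operatorname{Cov}\big(T_a,u\vee\tfrac1{2N}\big)}\,du+(1+z)\sqrt a\Big).\tag{6}
$$
By (5), the integral contributes at most $C\sqrt{a\Phi\log N}+Ca(\varepsilon_0/\varepsilon)\log N$.

Choose $C_*$ large and $z=c\sqrt{Na}$. The right side of (6) is then below $a$ whenever $a\ge a_0:=C(\Phi\log N+1/N)$. By (4), $\mathbb P(Q>a)\le2e^{-cNa}$ for $a\ge a_0$. Integration gives $\mathbb EQ\le a_0+C/N$. $\square$

**Proof of Proposition 1.** Let $p=2D/(D+1)$. Uniformly in $\mu$, the symmetric convex hull of a class of VC dimension $D$ has $L^2(\mu)$ entropy at most $Cu^{-p}$ at radius $u$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.6.9). We may therefore replace the right side of (5) by $C(v/u)^p$. The integral in (6) then contributes at most $CN^{-1/2}\varepsilon^{-p/2}a^{1/2+p/4}$. This is below $a/2$ once $a\ge CN^{-1}(N\varepsilon^2)^{-D}$, and the proof ends as before. $\square$

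## Appendix C. Lower Bound for General Families

Write $\|u\|_{\mathcal G}=\sup_{G\in\mathcal G}|\int uG\,d\mu|$. Both of our lower bounds rest on the following lemma.

**Lemma 1 (Valid Methods Compress Biases).** *For each $\kappa\in(0,1)$, there are constants $s_\kappa,C_\kappa>0$, depending only on $\kappa,\alpha,A$, with the following property. Suppose an $\varepsilon$-valid method has price at most $R$. Let $\mu$ be any context distribution, and let $r^2\ge\max\{R,1/n\}$. Then*
$$
\mathcal B=\{b:\ \|b\|_{L^\infty(\mu)}\le s_\kappa,\ \|b\|_\mu\le r\}
$$
*can be split into at most $\exp(C_\kappa nr^2)$ classes such that any $b,b'$ in the same class satisfy*
$$
b-b'=u+w,\qquad\|u\|_{\mathcal G}\le2\varepsilon,\qquad\|w\|_\mu\le\kappa r .
$$

**Proof.** Put $\omega=\min\{\alpha,1-\alpha\}$, $C_0^2=32A+16$ and $s_\kappa=\kappa\omega/(4C_0)$. Take $q_0\equiv\alpha$. For $b\in\mathcal B$, let $P_b$ have context distribution $\mu$ and
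$$
F_b(y\mid x)=y+b(x)\psi(y),\qquad\psi(y)=\min\Big\{\frac y\alpha,\frac{1-y}{1-\alpha}\Big\}.
$$
The conditional density lies in $[1/2,3/2]$. Hence $P_b\in\mathcal P$, $|q^*-\alpha|\le2|b|$, and
$$
\tfrac14\mathbb E_b\|\hat q-q^*\|_\mu^2\le\operatorname{Reg}_{P_b}\le(4A+1)r^2.
$$
The correction $\Delta=\hat q-\alpha$ therefore satisfies $\mathbb E_b\|\Delta\|_\mu^2\le C_0^2r^2$.

Let $m_b=\mathbb E_b\Delta$. The service-level error at $x$ is
$$
u_b(x):=\mathbb E_bF_b(\hat q(x)\mid x)-\alpha=m_b(x)+b(x)-w_b(x),\tag{7}
$$
where $w_b=b\,\mathbb E_b[1-\psi(\hat q)]$. Validity gives $\|u_b\|_{\mathcal G}\le\varepsilon$. Since $|1-\psi(\hat q)|\le|\Delta|/\omega$, we have $\|w_b\|_\mu\le\kappa r/4$.

Suppose $m_{b_1},\dots,m_{b_J}$ have pairwise distances above $\kappa r/4$. Run the method independently on $T=\lceil128C_0^2/\kappa^2\rceil$ samples from $P_{b_j}$, and average the corrections. By Chebyshev's inequality, the average is within $\kappa r/8$ of $m_{b_j}$ with probability at least $1/2$. In that case it identifies $j$.

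On the other hand, $\mathrm{KL}(P_b\|P_0)\le\chi^2(P_b\|P_0)\le r^2/(\alpha(1-\alpha))$. Fano's inequality gives
$$
\tfrac12\log J\le\frac{Tnr^2}{\alpha(1-\alpha)}+\log2 .
$$
Thus a maximal separated set has at most $\exp(C_\kappa nr^2)$ elements. Classify each $b$ by the element nearest to $m_b$. Within a class, $\|m_b-m_{b'}\|_\mu\le\kappa r/2$. By (7), the claim holds with $u=u_b-u_{b'}$ and $w=w_b-w_{b'}-m_b+m_{b'}$. $\square$

**Proof of the lower bound in Theorem 3.** Suppose an $\varepsilon$-valid method has price at most $R$. Fix $t\ge0$, and set $\kappa=1/8$ and $r=\max\{\sqrt R,n^{-1/2},64\varepsilon t\}$. We claim that
$$
\mathcal E(t)\le CNr^2\log N.\tag{8}
$$
If $r>s_\kappa$, this follows from $\mathcal E(t)\le N\log5$. Otherwise, let $\tau=s_\kappa/r\ge1$, and take an empirical measure $\mu$ and a separated family attaining $\mathcal E(t)$.

Label each member $g$ by the vector $(g(x_i)/\tau)_{i\le N}$, with entries rounded toward zero. A label has at most $N/\tau^2$ nonzero entries, each of absolute value at most $\sqrt N$. There are thus at most $(3N^{3/2})^{N/\tau^2}\le\exp(CNr^2\log N)$ labels.

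Fix a label and a member $g_0$ with that label. Any $g$ with the same label has $|g-g_0|\le2\tau$ on the support of $\mu$, so $b_g=r(g-g_0)/2$ belongs to $\mathcal B$. For distinct such $g,g'$, the difference $f=b_g-b_{g'}$ satisfies $\|f\|_\mu>r/4$ and $V(f)\le rt$. If $b_g$ and $b_{g'}$ were in the same class of Lemma 1, then
$$
\|f\|_\mu^2=\int f(u+w)\,d\mu\le2\varepsilon rt+\frac r8\|f\|_\mu .
$$
This would give $r^2/32<2\varepsilon rt$, contrary to the choice of $r$. Each label therefore has at most $\exp(C_\kappa nr^2)$ members, which proves (8).

Consequently, $\mathcal E(t)/N\le C(R+1/n+\varepsilon^2t^2)\log n$ for all $t$. By (1), $\Phi_n(C\varepsilon\sqrt{\log n})\le C(R+1/n)\log n$. $\square$

## Appendix D. Proof of Theorem 4

### D.1. Upper Bound

Since $Q\le1$, it suffices by Theorem 2 to prove (2). We condition on the contexts and construct cheap balanced weights.

*Step 1: Encoding the boxes.* Replace each coordinate by its rank, breaking ties by index, and order the points by their last coordinate. Let $J=\lceil\log_2N\rceil+1$. Each rank lies in $J$ dyadic intervals, and each initial segment of ranks is a disjoint union of at most $J$ of them.

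Consider products of dyadic intervals in the first $d-1$ coordinates. Let $v_i$ be the indicator vector of the products containing point $i$, divided by $J^{(d-1)/2}$. Then $|v_i|=1$. For each of the $N^{d-1}$ products $O$ of initial segments, the dyadic decomposition gives a vector $a_O$ with
$$
\langle a_O,v_i\rangle=\mathbf 1\{i\in O\},\qquad|a_O|\le J^{d-1}.
$$
By inclusion–exclusion, a sum over a box is a signed sum of at most $2^d$ sums over sets $\{i\le j:i\in O\}$.

*Step 2: A stationary walk.* The variables $U_i=F(Y_i\mid X_i)$ are independent and uniform. Define
$$
(\xi_i,W_i)=\begin{cases}\big(1,\ (U_i-\alpha)/(1-\alpha)\big),&U_i>\alpha,\\ \big(-1,\ (\alpha-U_i)/\alpha\big),&U_i\le\alpha.\end{cases}
$$
Then $W_i$ is uniform and independent of $\xi_i$, and $|e_i|\le W_i/c_2$. Given $\mathcal D$, draw independent Bernoulli variables $B_i$ with means $|\eta_i^*|$. The variable $B_i\xi_i$ takes each of the values $\pm1$ with probability $\alpha(1-\alpha)$, independently of $W_i$. Its conditional mean given $\mathcal D$ is $\eta_i^*$.

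Fix $\sigma\ge1$, let $\pi$ be the $\mathcal N(0,\sigma^2I)$ density, and draw $w_0\sim\pi$ independently. Set
$$
p_i=\Big(1-\frac{\pi(w_{i-1}+\xi_iv_i)}{\pi(w_{i-1})}\Big)^+,\qquad\chi_i=\mathbf 1\{W_i\ge p_i\},\qquad w_i=w_{i-1}+\chi_iB_i\xi_iv_i .
$$
This is a Metropolis step with a symmetric proposal, so every $w_i$ has density $\pi$. Define
$$
\eta'_i=\mathbb E[\chi_iB_i\xi_i\mid\mathcal D]=\eta_i^*\,\mathbb P(\chi_i=1\mid\mathcal D)\in[\alpha-1,\alpha].
$$
The second equality holds because $B_i$ and $\chi_i$ are independent given $\mathcal D$.

*Step 3: Cost.* We have $p_i\le(|\langle w_{i-1},v_i\rangle|+1/2)/\sigma^2$, so $\mathbb Ep_i^2\le3/\sigma^2$. Because $W_i$ is independent of $p_i$,
$$
\mathbb E|e_i||\eta'_i-\eta_i^*|\le\frac{\mathbb E[W_i\mathbf 1\{W_i<p_i\}]}{c_2}=\frac{\mathbb Ep_i^2}{2c_2}\le\frac{3}{2c_2\sigma^2}.
$$

*Step 4: Feasibility.* Let $M_*=\max_{O,\,0\le j\le N}|\langle a_O,w_j\rangle|$. Since
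$$
\sum_{i\le j,\ i\in O}\chi_iB_i\xi_i=\langle a_O,w_j-w_0\rangle,
$$
every box sum of $\eta'$ is at most $2^{d+1}\mathbb E[M_*\mid\mathcal D]$ in absolute value.

The maximum involves at most $2N^d$ centered Gaussian variables, each with standard deviation at most $\sigma J^{d-1}$. Hence $\mathbb E\exp\big(M_*^2/(4\sigma^2J^{2d-2})\big)\le3N^d$. By the Jensen and Markov inequalities, with probability at least $1-1/N$,
$$
\mathbb E[M_*\mid\mathcal D]\le2\sigma J^{d-1}\sqrt{\log(3N^{d+1})}.
$$
On this event, $\eta'\in\mathcal K$ if we choose
$$
\sigma=\frac{N\varepsilon}{2^{d+2}J^{d-1}\sqrt{\log(3N^{d+1})}}.
$$
Thus $\mathbb EQ\le C/\sigma^2+1/N$. If this choice gives $\sigma<1$, the same bound follows from $Q\le1$. This proves (2). $\square$

### D.2. Lower Bound

Let $\mu$ be uniform on $[0,1]^d$, and put $\mathcal If(z)=\int_{[0,z]}f\,d\mu$. We use two published results.

* **Entropy bound** (Dunker et al. 1999). For $j\ge2$, the image under $\mathcal I$ of the unit ball of $L^2(\mu)$ is covered by $2^j$ balls in $C([0,1]^d)$ of radius $Cj^{-1}(\log j)^{d-1/2}$.
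* **Transportation inequality** (Talagrand 1996). If $Z$ is a standard Gaussian vector and $\mathbb P(Z\in\mathcal A)>0$, then $Z$ can be coupled with an $\mathcal A$-valued vector $Z'$ so that $\mathbb E|Z-Z'|^2\le2\log(1/\mathbb P(Z\in\mathcal A))$.

Let $k_m=\binom{m+d-1}{d-1}$. There are $M=2^mk_m$ dyadic boxes $I$ of volume $2^{-m}$, and almost every point lies in $k_m$ of them. Let $h_I$ be the tensor Haar function on $I$, whose factors equal $1$ on left halves and $-1$ on right halves. For independent standard Gaussian variables $Z_I$, define
$$
f_Z=k_m^{-1/2}\sum_IZ_Ih_I .
$$
Then $f_Z(x)$ is standard Gaussian for almost every $x$.

The next lemma is a version of the probabilistic small ball inequality of Bilyk et al. (2026), whose argument also counts dyadic boxes. We include a proof of the form we need.

**Lemma 2.** *There is $c_4=c_4(d)>0$ such that, with $\theta_m=c_42^{-m}\sqrt m$, for every $m\ge1$ and every continuous $f$,*
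$$
\mathbb P(\|\mathcal If_Z-f\|_\infty\le\theta_m)\le e^{-c_4M}.
$$

**Proof.** We have $\mathcal Ih_I=2^{-m-d}\Lambda_I$, where $\Lambda_I$ is a product of tents of height one, supported on $I$. Put
$$
u(z)=k_m^{-1/2}(\Lambda_I(z))_I,\qquad\varrho(z,z')=\langle u(z),u(z')\rangle\in[0,1],\qquad t=\sqrt{m/2}.
$$
Then $\mathcal If_Z(z)=2^{-m-d}\langle u(z),Z\rangle$ and $\int\varrho(z,z)\,dz=3^{-d}$.

For independent uniform $z,z'$, let $l_i$ be the finest level at which $z_i$ and $z_i'$ share a dyadic interval. Write $\sum_il_i=m+j$. If $j<0$, no box $I$ contains both points. A given $j\ge0$ has probability $k_{m+j}2^{-m-j-d}\le k_mk_j2^{-m-j}$, and then at most $k_j$ boxes contain both points. Thus $\varrho\le\min\{1,k_j/k_m\}$, which implies $m\varrho\le j+1$ because $d\ge2$. Since $\sqrt e<2$,
$$
\iint\varrho^2e^{t^2\varrho}\,dz\,dz'\le\frac1M\sum_{j\ge0}k_j^3\,2^{-j}e^{(j+1)/2}\le\frac CM.\tag{9}
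$$

Define $\Psi(z)=e^{-t^2\varrho(z,z)/2}\sinh(t\langle u(z),Z\rangle)$ and $T=\int u(z)\Psi(z)\,dz$. The Gaussian moment generating function gives
$$
\mathbb E\Psi(z)=0,\quad\mathbb E|\Psi(z)|\le1,\quad\mathbb E\Psi(z)\Psi(z')=\sinh(t^2\varrho(z,z')),\quad\mathbb E\langle Z,T\rangle=3^{-d}t .
$$
By (9) and $\sinh x\le xe^x$, we have $\mathbb E|T|^2\le Ct^2/M$.

Let $\mathcal A=\{\zeta:\sup_z|\langle u(z),\zeta\rangle-2^{m+d}f(z)|\le3^{-d}t/2\}$. Assume that it has positive probability, and take the coupling above. Since $\mathbb E\Psi=0$,
$$
\mathbb E\langle Z',T\rangle=\mathbb E\int\big(\langle u(z),Z'\rangle-2^{m+d}f(z)\big)\Psi(z)\,dz\le3^{-d}t/2 .
$$
The Cauchy–Schwarz inequality now gives
$$
3^{-d}t/2\le\mathbb E\langle Z-Z',T\rangle\le Ct\sqrt{\log(1/\mathbb P(Z\in\mathcal A))/M}.
$$
Hence $\mathbb P(Z\in\mathcal A)\le e^{-cM}$. $\square$

**Completion of the proof.** Let $j=\lceil c_4M/2\rceil$, and note that $j^{-1}(\log j)^{d-1/2}\le C\theta_m$ for large $m$. By the entropy bound, we can fix $\kappa=\kappa(d)\in(0,1)$ so that, for all large $m$, the set $\{\mathcal Iw:\|w\|_\mu\le4\kappa\}$ is covered by $2^j\le2e^{c_4M/2}$ balls of radius $\theta_m/2$.

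Let $\bar f_Z$ be the truncation of $f_Z$ to $[-K,K]$. Choose $K=K(\kappa)$ so that $\mathbb E\|f_Z-\bar f_Z\|_\mu^2\le\kappa^2/4$. By Markov's inequality, the event
$$
E=\{\|f_Z\|_\mu\le2,\ \|f_Z-\bar f_Z\|_\mu\le\kappa\}
$$
has probability at least $1/2$.

Suppose an $\varepsilon$-valid method has price at most $R$, and set $r^2=\max\{R,n^{\gamma-1}\}$. We claim that
$$
r\ge c\min\Big\{1,\frac{(\log n)^{d-1/2}}{n\varepsilon}\Big\}.\tag{10}
$$
This is immediate if $rK/2>s_\kappa$. Otherwise, $r\bar f_Z/2\in\mathcal B$ on $E$. Choose the least $m$ with $c_4M/2>C_\kappa nr^2+\log4$. Then $M\asymp nr^2$, and $m\asymp\log n$ because $n^\gamma\le nr^2\le Cn$.

Lemma 1 divides $E$ into at most $\exp(C_\kappa nr^2)$ classes. If $Z$ lies in the class of a fixed representative $Z^0$, then
$$
f_Z-f_{Z^0}=u+w,\qquad\|\mathcal Iu\|_\infty\le\|u\|_{\mathcal G}\le4\varepsilon/r,\qquad\|w\|_\mu\le4\kappa .
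$$
Suppose $4\varepsilon/r\le\theta_m/2$. Then, on $E$, the function $\mathcal If_Z$ lies within $\theta_m$ of one of at most $2\exp(C_\kappa nr^2+c_4M/2)$ fixed continuous functions. Lemma 2 gives
$$
\tfrac12\le\mathbb P(E)\le2\exp(C_\kappa nr^2-c_4M/2)<\tfrac12,
$$
a contradiction. Therefore
$$
\varepsilon>\frac{r\theta_m}8\ge\frac{c\,r\,m^{d-1/2}}M\ge\frac{c(\log n)^{d-1/2}}{nr},
$$
which proves (10).

Finally, $\varepsilon\le n^{-1/2-\gamma}$ and (10) give $r^2\ge cn^{2\gamma-1}>n^{\gamma-1}$ for large $n$. Thus $R=r^2$, and (10) is the stated lower bound. $\square$
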